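# An Information-theoretical Bound for Semi-supervised Learning under Covariate-shift from a Single Divergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Aminian et al. (2022) bound the expected generalization error of semi-supervised learning under covariate-shift by three terms, built from mutual information and the KL divergence between the feature distributions. We give a short, self-contained proof with the same assumptions and constants. The sub-Gaussian assumption says that a tilted copy of the test distribution has mass at most one. The divergence of the true law of hypothesis and data from a product of such copies is a quadratic polynomial in the tilt. Each term of the bound follows because this polynomial is non-negative. The only inequality used beyond the assumption and elementary algebra is $\log t\ge 1-1/t$.

## 1 INTRODUCTION

A semi-supervised learning (SSL) algorithm is trained on labeled examples together with unlabeled features. Under covariate-shift, the labeled features follow one distribution and the unlabeled and test features follow another, while the law of the label given the feature stays fixed. The empirical risk can then be misleading for two reasons: the hypothesis depends on the training data, and part of that data comes from the wrong distribution. The main theorem of Aminian et al. (2022, Theorem 1) measures the first effect by mutual information and the second by KL divergence.

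Existing proofs of such bounds are not long. However, they proceed in stages. Typically, one first bounds the gap through the Donsker–Varadhan formula, and then uses further identities or inequalities to convert the resulting divergence into the quantities in the statement. We choose a comparison measure for which both stages reduce to taking the logarithm of one density.

Our contributions are as follows:

- We prove the theorem at full strength from the non-negativity of one divergence, which we also prove. No variational formula, decoupling lemma or chain rule is invoked.
- We obtain the integrability of the generalization error, and the exact slack in each term, from the same identity.
- We show that the argument also covers a general unsupervised loss.

**Notations:** Capital letters stand for random variables and small letters for their values. The law of $Z$ is $P_Z$. Spaces are arbitrary measurable spaces, losses are jointly measurable, and logarithms are natural. A variable $U$ is $\sigma$-sub-Gaussian if it is integrable and $\mathbb E\, e^{\lambda(U-\mathbb EU)}\le e^{\lambda^2\sigma^2/2}$ for every $\lambda\in\mathbb R$.

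**Information Measures:** Let $P$ be a probability measure and $Q$ a measure of total mass at most one. If $P$ has a density $\rho$ with respect to $Q$, put $D(P\|Q)=\mathbb E_P\log\rho$. Otherwise put $D(P\|Q)=\infty$. In the first case $\rho>0$ holds $P$-almost surely, and

$$
\log\rho\ \ge\ 1-\frac1\rho,\qquad \mathbb E_P\frac1\rho=Q(\rho>0)\le1. \tag{1}
$$

So $\log\rho$ has an integrable negative part, and $D(P\|Q)\ge0$. This is Gibbs' inequality. Mutual information is $I(W;S)=D(P_{W,S}\|P_W\otimes P_S)$.

## 2 RELATED WORK

We review the earlier proofs and indicate what we take from them.

**Information-theoretic upper bounds:** Russo and Zou (2016) and Xu and Raginsky (2017) proved the mutual information bound without shift, using the Donsker–Varadhan formula. Aminian et al. (2022) split the SSL error into three gaps, apply that method to each, and decompose the resulting divergences. We keep their split, and we finish with the discriminant argument of Xu and Raginsky. Our proof differs in the steps between these two.

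**Distribution mismatch:** Wu et al. (2020, 2022) obtain a bound of the form $\sqrt{2\sigma^2(I/n+D)}$ by relaxing individual-sample bounds, assuming sub-Gaussianity under a product law. Masiha et al. (2021, Corollary 1 and Remark 2) obtain it through rate-distortion theory, assuming sub-Gaussianity for each hypothesis. Liu et al. (2024) recover KL bounds of this type within a framework for general divergences. We use no individual-sample or single-letter reduction.

**Exponential inequalities:** The closest proofs are those of Hellström and Durisi (2020), who treat the case without shift by a change of measure followed by Jensen's inequality, and of Jose and Simeone (2020) and Jose et al. (2020), who add a likelihood ratio between domains. Written out for our comparison measure, the second half of (1) is an exponential inequality of their type. Here it comes from the mass of that measure, with no sequence of changes of measure.

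**Exponential tilting:** Comparing a distribution with a tilted one is a classical idea (Kullback, 1954). It underlies the Donsker–Varadhan formula and the transportation lemma (Boucheron et al., 2013, Corollary 4.15 and Lemma 4.18). We apply it directly to the learning problem, tilting the test distribution separately for each hypothesis and leaving the result unnormalized.

## 3 SSL FRAMEWORK

We use the setting of Aminian et al. (2022). The labeled set $(X^L,Y^L)$ consists of $n$ i.i.d. pairs with law $\mu_X^l\otimes P_{Y|X}$. The unlabeled set $X^U$ consists of $m$ i.i.d. features with law $\mu_X^u$. The test distribution is $\mu_X^u\otimes P_{Y|X}$. An algorithm is a Markov kernel $P_{W|X^L,Y^L,X^U}$ whose output is the hypothesis $W\in\mathcal W$.

Two losses enter the main theorem:

- **Supervised loss:** a function $\ell(w,x,y)\ge0$.
- **Conditional loss:** $\ell_c(w,x)=\int\ell(w,x,y)\,P_{Y|X}(dy|x)$.

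For $\beta\in[0,1]$, the population risk and the SSL empirical risk are

$$
L_P(w)=\mathbb E_{\mu_X^u\otimes P_{Y|X}}\,\ell(w,X,Y)=\mathbb E_{\mu_X^u}\,\ell_c(w,X), \tag{2}
$$

$$
L_E(w)=\frac\beta n\sum_{i=1}^n\ell(w,X_i^L,Y_i^L)+\frac{1-\beta}{n+m}\left(\sum_{i=1}^n\ell_c(w,X_i^L)+\sum_{i=1}^m\ell_c(w,X_i^U)\right). \tag{3}
$$

The expected generalization error is $\overline{\mathrm{gen}}=\mathbb E[L_P(W)-L_E(W)]$.

Throughout, a term of weight zero is omitted, and a square root containing an infinite information measure is read as $+\infty$.

## 4 BOUNDING THE EXPECTED GENERALIZATION ERROR

We start with the main theorem of Aminian et al. (2022).

**Theorem 1** (Proved in Appendix A). *Suppose that, for every $w\in\mathcal W$, the loss $\ell(w,X,Y)$ is $\sigma_l$-sub-Gaussian under $\mu_X^u\otimes P_{Y|X}$ and $\ell_c(w,X)$ is $\sigma_c$-sub-Gaussian under $\mu_X^u$. Then*

$$
\begin{aligned}
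|\overline{\mathrm{gen}}|\le{}&\beta\sqrt{\frac{2\sigma_l^2}{n}I(W;X^L,Y^L)+2\sigma_l^2D(\mu_X^l\|\mu_X^u)}\\
&+\frac{n(1-\beta)}{n+m}\sqrt{\frac{2\sigma_c^2}{n}I(W;X^L)+2\sigma_c^2D(\mu_X^l\|\mu_X^u)}\\
&+\frac{m(1-\beta)}{n+m}\sqrt{\frac{2\sigma_c^2}{m}I(W;X^U)}.
\end{aligned} \tag{4}
$$

*Whenever the right side is finite, $L_P(W)-L_E(W)$ is integrable.*

The three terms have a common interpretation. Each concerns a sample $S$ of size $N$, a gap $G$ between population and empirical risk, and a shift $d$ equal to $D(\mu_X^l\|\mu_X^u)$ or $0$. The proof writes down measures $Q_\lambda$ of mass at most one such that

$$
0\ \le\ \frac1N D(P_{W,S}\|Q_\lambda)\ =\ \frac{\sigma^2}{2}\lambda^2-(\mathbb EG)\,\lambda+\frac{I(W;S)}N+d\qquad(\lambda\in\mathbb R). \tag{5}
$$

The corresponding square root in (4) is the largest value of $|\mathbb EG|$ for which this polynomial stays non-negative.

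**Remark 1** (Exact slack). For $\sigma>0$ and $\lambda=\mathbb EG/\sigma^2$, identity (5) becomes

$$
2\sigma^2\left(\frac{I(W;S)}N+d\right)-(\mathbb EG)^2=\frac{2\sigma^2}{N}D(P_{W,S}\|Q_\lambda).
$$

Since $P_{Y|X}$ is unknown, an algorithm uses some unsupervised loss $\ell_u(w,x)\ge0$ in place of $\ell_c$ in (3). Write $\overline{\mathrm{gen}}_u$ for the resulting expected error, and put $L_u(w)=\mathbb E_{\mu_X^u}\ell_u(w,X)$.

**Proposition 1** (Proved in Appendix B). *Keep the assumption on $\ell$. Suppose that $\ell_u(w,X)$ is $\sigma_u$-sub-Gaussian under $\mu_X^u$ for every $w$, and that $\Delta^{SSL}=\mathbb E[L_P(W)-L_u(W)]$ is finite. Let $B_u$ be the right side of (4) with $\sigma_u$ in place of $\sigma_c$. Then*

$$
|\overline{\mathrm{gen}}_u|\le B_u+(1-\beta)\,|\Delta^{SSL}|.
$$

This is Proposition 1 of Aminian et al. (2022), with the absolute value on $\Delta^{SSL}$ that appears in their proof but not in their statement. It is needed: take $\ell=0$, $\ell_u=1$, $\beta=0$, constant $W$ and no shift.

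## 5 COMPARISON WITH EARLIER PROOFS

Every route to Theorem 1 listed below needs the three-term split and a choice of $\lambda$. The table shows what else each uses to bound one gap. The fourth row is our adaptation of the two cited arguments, neither of which is aimed at Theorem 1.

| Route | Further steps |
|---|---|
| Aminian et al. (2022), through Xu and Raginsky (2017) | Decoupled sample; sub-Gaussian constant of an average; Donsker–Varadhan; chain rule; additivity of KL divergence |
| Wu et al. (2020, 2022) | Donsker–Varadhan for each sample; chain rule; concavity of the square root; $\sum_iI(W;Z_i)\le I(W;S)$ |
| Masiha et al. (2021) | Single-letter reduction; lower bound for a rate-distortion problem |
| Hellström and Durisi (2020) with Jose and Simeone (2020) | Sub-Gaussian constant of an average; change of measure between domains; change of measure to the joint law; Jensen's inequality |
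| This paper | Mass of a product measure; Gibbs' inequality (1) |

The Donsker–Varadhan inequality is itself usually deduced from Gibbs' inequality, so the first two routes rest on our one tool as well as their other steps. Working with $Q_\lambda$ removes the need for those steps as separate results. The sample size enters through a product of masses, and the information measures separate because the logarithm of a product is a sum.

The simplification is therefore one of steps and prerequisites, and the underlying convexity is the classical one. The saving is smallest against the fourth route, whose steps are merged here into a single divergence computation.

## 6 CONCLUSION

We proved the SSL generalization bound under covariate-shift by identifying the quadratic behind each of its terms as a KL divergence. The proof keeps the original constants, allows unbounded losses and arbitrary measurable spaces, and extends to a general unsupervised loss.

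## A Proof of Theorem 1

Each row of the following table specifies an i.i.d. sample $S=(Z_1,\dots,Z_N)$, a loss $f$ and a test law $\nu$.

| $k$ | weight $a_k$ | $S$ | $N$ | $f$ | $\nu$ | $\sigma$ | $d$ |
|---|---|---|---|---|---|---|---|
| 1 | $\beta$ | $(X^L,Y^L)$ | $n$ | $\ell$ | $\mu_X^u\otimes P_{Y\mid X}$ | $\sigma_l$ | $D(\mu_X^l\Vert\mu_X^u)$ |
| 2 | $\frac{n(1-\beta)}{n+m}$ | $X^L$ | $n$ | $\ell_c$ | $\mu_X^u$ | $\sigma_c$ | $D(\mu_X^l\Vert\mu_X^u)$ |
| 3 | $\frac{m(1-\beta)}{n+m}$ | $X^U$ | $m$ | $\ell_c$ | $\mu_X^u$ | $\sigma_c$ | $0$ |

In row $k$, put

$$
g(w,z)=\mathbb E_\nu f(w,\cdot)-f(w,z),\qquad G_k=\frac1N\sum_{i=1}^Ng(W,Z_i).
$$

By (2), $\mathbb E_\nu f(w,\cdot)=L_P(w)$ in every row. The weights sum to one, so (3) gives

$$
L_P(W)-L_E(W)=a_1G_1+a_2G_2+a_3G_3. \tag{6}
$$

Fix a row of positive weight and write $G=G_k$. We may assume that $I(W;S)$ and $d$ are finite, since otherwise there is nothing to prove.

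Let $j=dP_{W,S}/d(P_W\otimes P_S)$, and let $r$ be the density of $Z_i$ with respect to $\nu$. In rows 1 and 2 we have $r=\frac{d\mu_X^l}{d\mu_X^u}(x)$, because $P_{Y|X}$ does not shift. In row 3 we have $r=1$. By definition, $\log j(W,S)$ and $\log r(Z_i)$ are integrable, with means $I(W;S)$ and $d$.

For $\lambda\in\mathbb R$, compare the two measures

$$
\begin{aligned}
P_{W,S}(dw,ds)&=j(w,s)\,P_W(dw)\prod_{i=1}^N r(z_i)\,\nu(dz_i),\\
Q_\lambda(dw,ds)&\triangleq P_W(dw)\prod_{i=1}^N e^{\lambda g(w,z_i)-\lambda^2\sigma^2/2}\,\nu(dz_i).
\end{aligned}
$$

(Since $f(w,\cdot)$ is $\nu$-integrable for every $w$, any infinite values of $\ell_c$ lie in a $P_W\otimes\nu^{\otimes N}$-null set, which we discard.)

The sub-Gaussian assumption says that, for every $w$, each of the $N$ factors in $Q_\lambda$ has mass at most one. By Tonelli's theorem, so does $Q_\lambda$. Dividing the two densities gives, almost surely,

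$$
\log\frac{dP_{W,S}}{dQ_\lambda}(W,S)=\log j(W,S)+\sum_{i=1}^N\log r(Z_i)-N\lambda G+\frac{N\lambda^2\sigma^2}{2}. \tag{7}
$$

By (1), the left side has an integrable negative part. Hence $\lambda G$ has an integrable positive part, and $\lambda=\pm1$ shows that $G$ is integrable. Again by (1), the left side has non-negative mean. Taking expectations in (7) and dividing by $N$ gives (5):

$$
0\le\frac{I(W;S)}N+d-\lambda\,\mathbb EG+\frac{\lambda^2\sigma^2}{2}\qquad\text{for all }\lambda\in\mathbb R.
$$

The discriminant of this polynomial is therefore non-positive, that is,

$$
|\mathbb EG|\le\sqrt{2\sigma^2\left(\frac{I(W;S)}N+d\right)}. \tag{8}
$$

This includes $\sigma=0$, because a non-negative affine function has slope zero. Taking expectations in (6) and applying (8) to each term proves (4). ∎

## B Proof of Proposition 1

In rows 2 and 3 of the table, take $f=\ell_u$ and $\sigma=\sigma_u$. The derivation of (8) used only the sub-Gaussianity of $f(w,\cdot)$ under $\nu$, so it applies unchanged. These two rows are now centered at $L_u(w)$ and have total weight $1-\beta$. The generalization error therefore equals

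$$
a_1G_1+a_2G_2+a_3G_3+(1-\beta)\bigl(L_P(W)-L_u(W)\bigr).
$$

Taking expectations and applying (8) to the first three terms gives the claim. ∎
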